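# Amplification of selection bias and the limits of case-control sampling with time-dependent exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnell & Kenah (2024) give cohort and case-control conditions for the control of selection bias and leave their sequential versions open. We show that selection bias behaves differently once time-dependent confounders must be adjusted for. A single selection, with probabilities that differ by a factor of at most $\Gamma$, can act again each time the exposure regime overrides the natural exposure. For every sample distribution, the identified set lies between the sets generated by repeated selection of strengths $\Gamma^{1/3}$ and $\Gamma$. If $N$ is the expected number of overrides, the bias in a causal risk is at most $\frac14\sqrt{1+N}\log\Gamma$, however many visits there are. The underlying inequality is sharp up to an additive term $3+\log\Gamma$ in $N$, even when selection depends on the outcome alone.

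For case-control studies, we determine which effect measures are identified and show that risks below $\epsilon$ in every stratum do not determine the direction of an effect. For causal risks of order $\epsilon$, the rare-disease approximation holds if $\epsilon^2(1+N)\to0$ and can fail otherwise. We also give a testable sequential case-control condition that rules out amplification.

## 1 Introduction

Graphical analyses of selection bias ask whether a causal effect survives restriction to a sample. Hernán et al. (2004) trace the bias to non-causal paths opened by selection, and Didelez et al. (2010) give conditions under which outcome-dependent sampling preserves odds ratios. Kenah (2023) organizes the subject around a cohort condition and a case-control condition. Schnell and Kenah (2024) restate these using separable effects, apply them to multiple samples and exposures, and pose the problem of finding sequential versions. Such versions are needed when earlier exposure affects a confounder of later exposure, so that effects must be computed by the g-formula (Robins, 1986).

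For a single exposure, case-control studies rest on two facts: conditional odds ratios are identified, and they approximate risk ratios when the disease is rare (Cornfield, 1951; Prentice and Pyke, 1979). Other effects can be recovered when prevalence or sampling fractions are known (van der Laan, 2008; Yin et al., 2026) or controls are suitably sampled (Penning de Vries and Groenwold, 2022). Otherwise, the usual approach is to estimate exposure probabilities among controls and appeal to rarity (Robins, 1999; Newman, 2006; Månsson et al., 2007; Liu et al., 2026). This makes a small error at each visit. We know of no analysis of how those errors accumulate.

There are bounds on the size of selection bias for a mean (Aronow and Lee, 2013) and for a single exposure (Smith and VanderWeele, 2019). Sensitivity bounds for particular discrete models can be found by polynomial programming (Duarte, 2026). Schulman and Srivastava (2016) study how relative errors in a distribution propagate through identification formulas, and show that formulas involving hidden variables can be very badly conditioned.

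This paper determines how much one selection can distort the g-formula. Theorem 1 describes the identified set for every sample distribution, up to a factor of three in $\log\Gamma$. Theorem 2 gives the worst-case size of the bias with the sharp constant. Theorems 3–5 address the sequential case-control problem: what is identified exactly, when rarity suffices, and what can be checked in the data.

## 2 Time-dependent exposures in selected samples

### 2.1 The g-formula under selection

Each individual has data $O=(L_1,A_1,\dots,L_T,A_T,Y)$, where $L_t$ and $A_t$ are the covariates and exposure at visit $t$. The outcome $Y$ is binary and is also written $L_{T+1}$. All variables take finitely many values, and none of our bounds depends on how many. A regime $g$ prescribes each $A_t$ as a function of $(L_1,\dots,L_t)$.

A *history* is a sequence $h=(l_1,\dots,l_t)$ with $0\le t\le T+1$. It is *complete* if $t=T+1$. We write $hl$ for $h$ followed by $l$, $x\succeq h$ if $h$ is an initial segment of $x$, and $x\succ h$ if it is a proper initial segment.

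An individual's *exit history* $X$ is $(L_1,\dots,L_t)$ if their exposure first departs from $g$ at visit $t$. It is their complete history if they never depart. Thus $X\succeq h$ means that they reached $h$ while following $g$, and $X\succ h$ means that they also took the exposure prescribed at $h$. Let $\mathbb P$ be the distribution in the source population, and discard histories with $\mathbb P[X\succeq h]=0$.

**Condition 1 (Identification without selection).** We have $\mathbb P[X\succ h]>0$ for every incomplete $h$, and the distribution of the complete history under $g$ is
$$
\mathbb P^g[x]=\prod_{hl\preceq x}\mathbb P[X\succeq hl\mid X\succ h]. \tag{1}
$$

This is the g-formula, which follows from consistency, positivity, and sequential exchangeability. We assume it throughout and do not otherwise restrict the causal graph. Every distribution satisfying positivity arises from such a model, namely the directed acyclic graph with all forward arrows and no hidden variables.

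The causal risk is $R=\mathbb P^g[Y=1]=\mathbb E[WY]$. The weight $W$ is zero for those who depart from $g$. For the others it is the reciprocal of the product of their $T$ adherence probabilities $\mathbb P[X\succ h\mid X\succeq h]$.

**Condition 2 (Selection of strength $\Gamma$).** The probabilities $\mathbb P[S=1\mid O]$ of selection are positive, and the largest is at most $\Gamma$ times the smallest.

Selection may have any measured or unmeasured causes. Let $\mathbb Q$ be the distribution of $O$ given $S=1$. Let $\mathbb Q^g$, $\widetilde R$, and $\widetilde W$ be the g-formula, risk, and weight computed from $\mathbb Q$. We ignore sampling error. The identified set for $\mathbb P^g$ is
$$
\mathcal I(\Gamma)=\{\mathbb P^g:\ \mathbb P\propto w(O)\,\mathbb Q,\ \ 1\le w\le\Gamma\}.
$$

For one exposure and no covariates, the odds of $R$ and $\widetilde R$ differ by a factor of at most $\Gamma$. In general, bounding each factor of (1) gives $R\le\Gamma^{T+1}\widetilde R$. This diverges as visits become more frequent, and it does not reveal whether one selection can distort all the factors at once.

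### 2.2 Case-control samples

A case-control sample gives the distributions of $O$ given $Y=1$ and given $Y=0$, but not the prevalence $p_0=\mathbb P[Y=1]$. Write $p=\mathbb P[Y=1\mid L_1,A_1,\dots,L_T,A_T]$ for the risk function.

**Condition 3 (Rare disease).** We have $p\le\epsilon<1$ in every stratum.

Let $W_0$ be the weight computed from the adherence probabilities of controls, and let
$$
\rho(g)=\mathbb E[W_0\mid Y=1].
$$
Because $R(g)=p_0\,\mathbb E[W\mid Y=1]$, the usual approximation to the causal risk ratio $R(g)/R(g')$ is $\rho(g)/\rho(g')$. For one exposure and no covariates, this is the odds ratio.

## 3 Bounds and conditions for sequential selection bias

### 3.1 The g-formula as a relay

Draw a sample member at random and follow them to their exit history $X_1$. If it is incomplete, replace them with a random member who had the same history but adhered. Continue until a complete history is reached. We call this Markov chain the *relay* and its steps *legs*. It starts at $X_0=\emptyset$ and has transition probabilities
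$$
\nu(x\mid h)=\mathbb Q[X=x\mid X\succ h].
$$
The construction is analogous to the redistribution of censored observations in Efron (1967).

Let $\pi(h)=\mathbb Q[X\succ h\mid X\succeq h]$, and define the *expected number of overrides*
$$
N=\sum_{t=1}^T\mathbb E_{\mathbb Q^g}\big[1-\pi(L_1,\dots,L_t)\big].
$$
In a fully measured system without selection, $N$ counts how often the natural and assigned exposures on the single world intervention graph are expected to differ (Richardson and Robins, 2013).

**Lemma 1 (Relay).** *The relay ends at a history with distribution $\mathbb Q^g$ after an expected $1+N$ legs. Moreover, $N\le\min\{T,\log\mathbb E_{\mathbb Q}[\widetilde W^2]\}$.*

To see this, draw a complete history from $\mathbb Q^g$ and independently mark each nonempty initial segment $h$ with probability $1-\pi(h)$. The complete history is always marked. Given everything up to a mark at $h$, the probability that the next mark is at $x$ is a product of conditional probabilities that telescopes to $\nu(x\mid h)$. The marks therefore form the relay. The bound $N\le T$ is immediate, and $1-\pi\le-\log\pi$ with Jensen's inequality gives
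$$
N\le\mathbb E_{\mathbb Q^g}[\log\widetilde W]\le\log\mathbb E_{\mathbb Q^g}[\widetilde W]=\log\mathbb E_{\mathbb Q}[\widetilde W^2].
$$

### 3.2 The identified set for an arbitrary sample

Imagine that every leg were subject to its own selection mechanism. For each incomplete $h$, choose a function $u_h$ with values in $[1,\Gamma]$, and replace $\nu(x\mid h)$ by the distribution proportional to $u_h(x)\nu(x\mid h)$. Let $\mathcal J(\Gamma)$ be the set of final distributions of these reweighted relays.

The extreme risks over $\mathcal J(\Gamma)$ follow from a backward recursion, as in robust dynamic programming (Iyengar, 2005). For $\gamma>0$, let $U_\gamma(x)$ be the outcome recorded in $x$ when $x$ is complete. For incomplete $h$, let $U_\gamma(h)$ be the unique solution $v$ of
$$
\gamma\,\mathbb E_{\mathbb Q}\big[(U_\gamma(X)-v)_+\mid X\succ h\big]=\mathbb E_{\mathbb Q}\big[(v-U_\gamma(X))_+\mid X\succ h\big]. \tag{2}
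$$
Each step is an expectile regression (Newey and Powell, 1987).

A real study has only one selection mechanism, so all the functions $u_h$ must coincide. Our main result, proved in Appendix A.1, shows that this restriction gives almost no protection.

**Theorem 1 (One selection acts as repeated selection).** *For every number of visits, sample distribution, regime, and $\Gamma\ge1$,*
$$
\mathcal J(\Gamma^{1/3})\subseteq\mathcal I(\Gamma)\subseteq\mathcal J(\Gamma).
$$
*The causal risks compatible with the sample form an interval that contains $[U_{\Gamma^{-1/3}}(\emptyset),U_{\Gamma^{1/3}}(\emptyset)]$ and is contained in $[U_{1/\Gamma}(\emptyset),U_\Gamma(\emptyset)]$.*

The theorem shows which studies are sensitive to weak selection. Let $V(h)=U_1(h)$ be the risk under $\mathbb Q^g$ given $h$, and let
$$
D=\mathbb E\sum_j|V(X_{j+1})-V(X_j)|
$$
be the expected total change in this risk over the legs of the relay. As $\Gamma\to1$, the width of the identified interval lies between
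$$
\{D/3+o(1)\}\log\Gamma\quad\text{and}\quad\{D+o(1)\}\log\Gamma. \tag{3}
$$
With one leg, $D\le1/2$. If the risk instead moves like a random walk, by about $(1+N)^{-1/2}$ on each leg, then $D$ has order $\sqrt{1+N}$.

### 3.3 The size of the bias

Let $d(a,b)=a\log(a/b)+(1-a)\log\{(1-a)/(1-b)\}$. For $\Gamma>1$, define
$$
\kappa(\Gamma)=\log\ell-1+\frac1\ell,\qquad\text{where }\ell=\frac{\Gamma-1}{\log\Gamma}.
$$
Then $\kappa(\Gamma)\le(\log\Gamma)^2/8$, and the ratio of the two sides tends to one as $\Gamma\to1$.

**Theorem 2 (Square-root law).**

*(a) Under Condition 2,*
$$
d(\widetilde R,R)\le\kappa(\Gamma)(1+N),\qquad\text{and hence}\qquad|\widetilde R-R|\le\tfrac14\sqrt{1+N}\,\log\Gamma. \tag{4}
$$

*(b) Let $\Gamma>1$ and let $\tilde r\ne r$ lie in $(0,1)$. There are populations with binary variables and selection of strength $\Gamma$ depending only on $Y$ for which $(\widetilde R,R)$ is arbitrarily close to $(\tilde r,r)$ and*
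$$
N\le\frac{d(\tilde r,r)}{\kappa(\Gamma)}+2+\log\Gamma.
$$
*Either value of $Y$ may be the oversampled one.*

Thus turning a true risk $r$ into an apparent risk $\tilde r$ takes essentially $d(\tilde r,r)/\kappa(\Gamma)$ overrides. The constant $1/4$ in (4) cannot be lowered, as is seen by taking $r$ near $\tilde r=1/2$ and letting $\Gamma\to1$. The bias can also have the opposite sign to the selection. With enough overrides, oversampling cases by 1% can lower the computed risk from 0.9 to 0.1.

The proof is in Appendix A.2. The constant $\kappa$ also governs the composition of bounded-range mechanisms in differential privacy (Dong et al., 2020). Part (b) embeds the sequential probability ratio test of Wald (1945) in a single outcome-dependent sample.

Taking the sample as the target population does not remove the problem. When $S$ is independent of the potential outcome $Y^g$ given $O$, the odds of $\mathbb P[Y^g=1\mid S=1]$ are within a factor $\Gamma$ of the odds of $R$. A badly biased $\widetilde R$ is then far from both.

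### 3.4 Exact identification from case-control samples

In this subsection, exposures are binary and distributions are strictly positive. An *effect measure* is a continuous function of the risk function $p$ and the conditional distributions of each $L_t$ given its past. Together these determine $\mathbb P^g$ for all regimes. An effect measure is *identified* if it agrees on any two populations with the same case and control distributions.

**Theorem 3 (Identified effect measures).** *An effect measure is identified from a case-control sample if and only if it is a function of the odds ratios between the strata of $p$. If $T\ge2$ and $L_2$ takes at least two values, no nonconstant continuous function of the risks under static regimes is identified, even conditional on $L_1$.*

The proof is in Appendix A.3. The identified odds ratios condition on covariates affected by earlier exposure, so they do not in general measure the effect of a regime. Without further restrictions, no choice of effect scale gives an exact sequential analogue of the case-control condition.

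### 3.5 The rare-disease approximation

Controls are themselves a selected sample, of strength $1/(1-\epsilon)$. Appendix A.4 uses this to reduce the rare-disease problem to Theorem 2.

**Theorem 4 (Rare disease).** *Let $\Gamma=1/(1-\epsilon)$, and compute $N$ among controls.*

*(a) Under Condition 3, with $c=(1-\epsilon)p_0/(1-p_0)$, every regime satisfies*
$$
d\!\left(\frac{c\rho}{\epsilon},\frac R\epsilon\right)\le\kappa(\Gamma)(1+N)\qquad\text{and}\qquad|c\rho-R|\le\frac{\epsilon^2\sqrt{1+N}}{4(1-\epsilon)}.
$$

*(b) For $a=0,1$, let $g_a$ assign exposure $a$ at every visit, and let $\tilde r_a\ne r_a$ lie in $(0,1)$. There are two populations that satisfy Condition 3, have the same case and control distributions, and have the following properties to any prescribed accuracy. In the first, $R(g_a)=\epsilon r_a$. In the second, $R(g_1)/R(g_0)=\tilde r_1/\tilde r_0$, which is also the value of $\rho(g_1)/\rho(g_0)$. Regime $g_a$ has $N\le d(\tilde r_a,r_a)/\kappa(\Gamma)+3+\log\Gamma$.*

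The constant $c$ cancels from ratios. For causal risks of order $\epsilon$, the usual approximation is therefore accurate when $\epsilon^2(1+N)$ is small. Once $N$ has order $\epsilon^{-2}$, no method of analysis can be guaranteed to find even the direction of the effect.

### 3.6 A sequential case-control condition

Amplification can be excluded by a condition on the observed data. We again take distributions to be strictly positive.

**Condition 4 (Sequential case-control condition).** At every visit and every history reached under $g$, cases are at least as likely as controls to adhere to $g$. At every visit and every history reached under $g'$, cases are at most as likely as controls to adhere to $g'$.

This concerns only the signs of the log odds ratios between current exposure and outcome given the past.

**Theorem 5 (No amplification).** *Under Condition 4, whatever the prevalence,*
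$$
1\le\frac{R(g)}{R(g')}\le\frac{\rho(g)}{\rho(g')},
$$
*and both bounds are sharp. If Condition 3 also holds, both regimes satisfy $|c\rho-R|\le\epsilon^2$, regardless of $T$ and $N$.*

As with the classical odds ratio, the approximation can then exaggerate an effect but cannot reverse it. The lower bound is a form of policy improvement (Howard, 1960). Jun and Lee (2024) obtain similar bounds for one exposure under different monotonicity assumptions. The proof is in Appendix A.5.

## 4 Examples

Section 4.1 shows amplification under a simple selection mechanism. Section 4.2 gives numerical cases of the rare-disease bounds, and Section 4.3 treats multiple samples.

### 4.1 Selection by the reason for stopping treatment

Suppose that symptoms $L_t$ occur independently with probability $1/2$ at each of an odd number of visits. Let $Y=1$ if symptoms occur at most visits. At each visit, anyone still being treated stops permanently with probability $1/2$, regardless of symptoms. There is no confounding, and the risk under continuous treatment is $1/2$.

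Those who complete treatment are selected with probability $0.50$. Those who stop are selected with probability $0.55$ if they had symptoms when they stopped and $0.45$ otherwise. Thus $\Gamma=11/9$, which could change a single proportion by at most about $0.05$.

Among those who reach any visit on treatment, the selection probability is $0.525$ with symptoms and $0.475$ without. Every covariate factor of $\mathbb Q^g$ therefore gives symptoms probability $0.525$, and
$$
\widetilde R=\Pr\big[\mathrm{Binomial}(T,0.525)>T/2\big].
$$
This is $0.60$ at $T=25$ and $0.69$ at $T=101$, and it tends to one. The crude risk among selected completers is correct, so the error is introduced entirely by adjustment. Completers are too scarce here for weighting, but a symptom model pooled over treated visits would fit the sample exactly and reproduce the biased factors.

### 4.2 How rare is rare enough

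Suppose that all risks are below $1\%$ and the mean squared weight among controls is at most 100. Lemma 1 gives $N\le\log100$, so Theorem 4 bounds $|c\rho-R|$ by $6\times10^{-5}$. This is $1.2\%$ of a causal risk of $0.005$, whether visits are annual or daily.

Now suppose that risks are only known to be below $10\%$. Take $(r_1,r_0)=(2/3,1/3)$ and $(\tilde r_1,\tilde r_0)=(1/3,2/3)$ in Theorem 4(b). With $N<170$, the same case-control distributions are compatible with risk ratios arbitrarily close to both $2$ and $1/2$.

By Lemma 1, large $N$ requires enormous weights. Strong amplification is therefore mainly a concern when models are used to evaluate regimes that few people follow.

### 4.3 Multiple samples

Split $L_1,\dots,L_{T+1}$ into consecutive blocks, and take the factors of (1) for block $j$ from sample $j$. That sample need only record variables through the end of its block. Let $\Gamma_j$ be its selection strength with respect to those variables, with $\kappa(1)=0$. Starting a new leg at each block boundary, the proof of Theorem 2(a) gives
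$$
d(\widetilde R,R)\le\sum_j\kappa(\Gamma_j)(1+N_j),
$$
where $1+N_j$ is the expected number of legs in block $j$. The bound favors using the most representative sample for the period in which the regime is least often followed.

## 5 Conclusion

The g-formula assembles a counterfactual history from the histories of several people, and each of them has been selected. Its sensitivity to selection is consequently governed by the number of overrides, even though selection occurred only once. The results suggest the following procedure:

1. Compute $N$ from the fitted g-formula, or bound it using the mean squared weight.
2. Evaluate (4) for plausible $\Gamma$, or Theorem 4(a) for a plausible $\epsilon$.
3. If the bound is too wide, use the recursion (2).
4. In a case-control study, check Condition 4.

We have treated deterministic regimes and large-sample bias only. We do not know the best exponent in Theorem 1. Additional restrictions on the population, such as known exposure probabilities, can shrink the identified set.

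## Supplementary material

**Appendix:** Sections A.1–A.5, following the references, prove Theorems 1–5.

## A.1 Proof of Theorem 1

### A.1.1 The outer inclusion

Let $\mathbb P\propto w\mathbb Q$ with $1\le w\le\Gamma$, and put $u(x)=\mathbb E_{\mathbb Q}[w\mid X=x]$. Then $\mathbb P[X=x\mid X\succ h]$ is proportional to $u(x)\nu(x\mid h)$. The relay for $\mathbb P$ is thus the reweighted relay with $u_h=u$ for all $h$. Lemma 1, applied to $\mathbb P$, gives $\mathbb P^g\in\mathcal J(\Gamma)$.

### A.1.2 The inner inclusion

Let $\gamma=\Gamma^{1/3}$ and take a reweighted relay with $1\le u_h\le\gamma$. Let $b(x)$ be the probability that it visits $x$, and $G(x)$ the probability that its final history has $x$ as an initial segment. For incomplete $h$, define
$$
z_h=\mathbb E_{\mathbb Q}[u_h(X)\mid X\succ h],\qquad\beta(h)=\frac{b(h)}{z_h\,\mathbb Q[X\succ h]}.
$$
Put $B(x)=\sum_{h\prec x}\beta(h)$, which is positive for nonempty $x$ because $b(\emptyset)=1$. For incomplete $x$, put $B^+(x)=B(x)+\beta(x)$, so that $B(xl)=B^+(x)$ for every $l$.

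Let $x$ be nonempty. The final history begins with $x$ exactly when some leg starts at an $h\prec x$ and ends at or beyond $x$. There is at most one such leg. Summing over its starting point gives
$$
G(x)=\sum_{h\prec x}\beta(h)\,\mathbb E_{\mathbb Q}\big[u_h(X)\mathbf 1\{X\succeq x\}\big]. \tag{A.1}
$$
In the same way,
$$
b(x)=\mathbb Q[X=x]\,B(x)\,\bar u(x),\qquad\text{where }\bar u(x)=\frac{\sum_{h\prec x}\beta(h)u_h(x)}{B(x)}\in[1,\gamma]. \tag{A.2}
$$
For incomplete $x$ we have $G(x)=\sum_lG(xl)$. Applying (A.1) to each $xl$ shows that
$$
m(x):=\frac{G(x)}{B^+(x)\,\mathbb Q[X\succ x]}=\sum_{h\preceq x}\frac{\beta(h)}{B^+(x)}\,\mathbb E_{\mathbb Q}[u_h(X)\mid X\succ x]\in[1,\gamma].
$$

Now define one function on nonempty histories:
$$
u(x)=\begin{cases}\bar u(x),&x\text{ complete},\\ \bar u(x)\,m(x)/z_x,&x\text{ incomplete}.\end{cases}
$$
Its values lie in $[\gamma^{-1},\gamma^2]$, so $w=\gamma\,u(X)$ lies in $[1,\Gamma]$. We claim that
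$$
\mathbb E_{\mathbb Q}\big[u(X)\mathbf 1\{X\succeq x\}\big]=G(x)/B(x)\quad\text{for nonempty }x, \tag{A.3}
$$
$$
\mathbb E_{\mathbb Q}\big[u(X)\mathbf 1\{X\succ x\}\big]=G(x)/B^+(x)\quad\text{for incomplete }x. \tag{A.4}
$$

We use backward induction on the length of $x$. For complete $x$ we have $G(x)=b(x)$, so (A.3) is (A.2). For incomplete $x$, summing (A.3) over the histories $xl$ gives (A.4). If $x$ is also nonempty, then
$$
\frac{G(x)}{B(x)}-\frac{G(x)}{B^+(x)}=\frac{G(x)\beta(x)}{B(x)B^+(x)}=\frac{m(x)\,b(x)}{z_x\,B(x)}=\mathbb Q[X=x]\,u(x).
$$
Adding this to (A.4) gives (A.3), which completes the induction.

For $\mathbb P\propto w\mathbb Q$, these identities give
$$
\mathbb P[X\succeq hl\mid X\succ h]=\frac{G(hl)/B(hl)}{G(h)/B^+(h)}=\frac{G(hl)}{G(h)}.
$$
The product (1) telescopes to $\mathbb P^g[x]=G(x)$. The final distribution of the reweighted relay therefore lies in $\mathcal I(\Gamma)$.

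### A.1.3 The endpoints and equation (3)

For a random variable $F$ and a number $v$,
$$
\max_{1\le u\le\Gamma}\mathbb E[u(F-v)]=\Gamma\,\mathbb E(F-v)_+-\mathbb E(v-F)_+.
$$
The largest value of $\mathbb E[uF]/\mathbb E[u]$ is therefore the root in $v$ of the right-hand side. The smallest is the root with $\Gamma$ replaced by $1/\Gamma$. Because each $u_h$ can be chosen separately, backward induction shows that the extreme risks over $\mathcal J(\Gamma)$ are $U_{1/\Gamma}(\emptyset)$ and $U_\Gamma(\emptyset)$. The risks over $\mathcal I(\Gamma)$ form an interval because $R$ is continuous in $w$, which ranges over a convex set.

For any $\gamma>0$, equation (2) rearranges to
$$
U_\gamma(h)-\mathbb E_{\mathbb Q}[U_\gamma(X)\mid X\succ h]=(\gamma-1)\,\mathbb E_{\mathbb Q}\big[(U_\gamma(X)-U_\gamma(h))_+\mid X\succ h\big].
$$
Summing over the legs of the unweighted relay gives
$$
U_\gamma(\emptyset)-\widetilde R=(\gamma-1)\,\mathbb E\sum_j\big(U_\gamma(X_{j+1})-U_\gamma(X_j)\big)_+.
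$$
As $\gamma\to1$, we have $U_\gamma\to V$. The increments of $V$ have conditional mean zero, so the last expectation tends to $D/2$. This yields (3). ∎

## A.2 Proof of Theorem 2

### A.2.1 The upper bound

By Appendix A.1.1, the Kullback–Leibler divergence of a leg of the $\mathbb Q$-relay from the corresponding leg of the $\mathbb P$-relay is $\log\mathbb E[u]-\mathbb E[\log u]$, with expectations under $\nu(\cdot\mid h)$. Concavity gives $\log u\ge(u-1)/\ell$ on $[1,\Gamma]$. With $z=\mathbb E[u]$, the divergence is at most
$$
\log z-(z-1)/\ell\le\kappa(\Gamma).
$$
Equality holds when $u\in\{1,\Gamma\}$ and $z=\ell$. Hoeffding's lemma, applied to $\log u$ in this case, gives $\kappa(\Gamma)\le(\log\Gamma)^2/8$. A Taylor expansion gives their asymptotic equality.

By the chain rule and Lemma 1, the divergence between the two entire relays is at most $\kappa(\Gamma)(1+N)$. Keeping only the final outcome cannot increase divergence, which proves the first inequality in (4). Pinsker's inequality $2(a-b)^2\le d(a,b)$ gives the second.

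### A.2.2 A likelihood ratio process

Fix $\gamma\in(1,\Gamma)$ and let $\ell_\gamma=(\gamma-1)/\log\gamma$. Denote the two numbers $r/\tilde r$ and $(1-r)/(1-\tilde r)$ by $\lambda_-<1<\lambda_+$. Define a process starting at $\Lambda_0=1$ and absorbed at $\lambda_\pm$. From an interior value $\Lambda$, it moves to
$$
\min(\lambda_+,\ \Lambda\gamma/\ell_\gamma)\qquad\text{or}\qquad\max(\lambda_-,\ \Lambda/\ell_\gamma),
$$
with the probabilities that make it a martingale. Let $\tau$ be the absorption time. Call a step *clipped* if $\Lambda\gamma/\ell_\gamma>\lambda_+$ or $\Lambda/\ell_\gamma<\lambda_-$.

An unclipped step goes up with probability
$$
q_\gamma=\frac1{\log\gamma}-\frac1{\gamma-1},\qquad\text{which satisfies}\qquad\frac1{2+\log\gamma}<q_\gamma<\frac12.
$$
The lower bound follows from $e^s-1>s+s^2/2$ for $s>0$, and the upper bound from $\ell_\gamma<(1+\gamma)/2$. Such a step increases $-\log\Lambda$ by $\kappa(\gamma)$ in expectation. Every other step has a nonnegative expected increase, by Jensen's inequality.

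Clipping one of the two moves makes that move more likely, and clipping both makes absorption certain. A clipped step therefore ends in absorption with probability at least $q_\gamma$. The expected number of clipped steps is thus at most $1/q_\gamma$. The expected number of unclipped steps is also finite, because $\log\Lambda$ is bounded.

Since $\mathbb E[\Lambda_\tau]=1$, absorption occurs at $r/\tilde r$ with probability $\tilde r$. Hence $\mathbb E[-\log\Lambda_\tau]=d(\tilde r,r)$, and
$$
\mathbb E[\tau]\le\frac{d(\tilde r,r)}{\kappa(\gamma)}+\frac1{q_\gamma}<\frac{d(\tilde r,r)}{\kappa(\Gamma)}+2+\log\Gamma \tag{A.5}
$$
when $\gamma$ is close enough to $\Gamma$.

### A.2.3 Embedding the process in a sample

Fix $T$ and a static regime. We construct $\mathbb Q$ and then set $\mathbb P\propto\Gamma^Y\mathbb Q$. Selection with probability $\Gamma^{-Y}$ turns $\mathbb P$ into $\mathbb Q$.

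Among those still following the regime, let $L_t$ record whether step $t$ of the process goes up. Denote its transition probabilities by $k(l\mid h)$. After visit $\sigma=\min(\tau,T)$, all those who remain have covariates zero and continue to adhere. Their outcome is $1$ if the process has been absorbed at $r/\tilde r$ and $0$ otherwise.

At a history $h$ from which the process takes another step, the two values $\Lambda(hl)$ differ by a factor of at most $\gamma<\Gamma$. We can therefore choose numbers $M(hl)\in(1,\Gamma)$ proportional to them. Put $M^+(h)=\sum_lk(l\mid h)M(hl)$. At a history $h$ ending at visit $\sigma$, put $M^+(h)=\Gamma^y$, where $y$ is the outcome just assigned.

For each nonempty $h$ up to visit $\sigma$, choose the adherence probability $\pi(h)>0$ small enough that
$$
u(h)=\frac{M(h)-\pi(h)M^+(h)}{1-\pi(h)}\in(1,\Gamma).
$$
Give those who exit at $h$ the outcome risk $\{u(h)-1\}/(\Gamma-1)$, and set their other later variables to zero. This defines $\mathbb Q$. Backward induction gives
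$$
\mathbb E_{\mathbb Q}[\Gamma^Y\mid X\succeq h]=M(h),\qquad\mathbb E_{\mathbb Q}[\Gamma^Y\mid X\succ h]=M^+(h).
$$
Consequently, at each step of the process,
$$
\mathbb P[X\succeq hl\mid X\succ h]=k(l\mid h)\frac{M(hl)}{M^+(h)}=k(l\mid h)\frac{\Lambda(hl)}{\Lambda(h)}.
$$

It follows that $\mathbb P^g=\Lambda_\sigma\mathbb Q^g$, and so $R=(r/\tilde r)\widetilde R$. As $T\to\infty$, we have $\widetilde R\to\tilde r$ and $R\to r$. No overrides occur after visit $\sigma$, so $N\le\mathbb E[\tau]$ and (A.5) applies. To oversample cases instead, apply the construction to $(1-\tilde r,1-r)$ and interchange the outcome labels. ∎

## A.3 Proof of Theorem 3

Two populations have the same case and control distributions exactly when one is obtained from the other by reweighting with $\theta^Y$ for some $\theta>0$. This multiplies all the odds $p/(1-p)$ by $\theta$, so functions of the odds ratios are identified.

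Conversely, let $\psi(k,p)$ be identified, where $k$ collects the conditional covariate distributions. Write $f=(l_1,a_1,\dots,l_t)$ for a past that includes exposures. First suppose that $p(f,0)\ne p(f,1)$ for every $f$ at the last visit.

Given exposure probabilities, put $M(f)=\mathbb E[2^Y\mid f]$ and $M(f,a)=\mathbb E[2^Y\mid f,A_t=a]$. We can choose positive exposure probabilities so that $M(f,0)\ne M(f,1)$ for every $f$. At visit $T$ this holds by assumption. If it holds at visit $t+1$, each $M(f')$ at that visit varies with the exposure probability at $f'$. Those probabilities can then be chosen to make it hold at visit $t$, without disturbing the condition at later visits.

Let $k'$ be close to $k$, and define
$$
M'(f,a,l)=M(f,a,l)\,\frac{k(l\mid f,a)}{k'(l\mid f,a)},
$$
where $(f,a)$ is empty at the first visit. Each $M'(f)$ is close to $M(f)$, so it lies strictly between $M(f,0)$ and $M(f,1)$. Choose new positive exposure probabilities that average these two numbers to $M'(f)$.

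Consider the population with these exposure probabilities, covariate distributions $k'$, and risk function $p$. By backward induction, its conditional means of $2^Y$ are $M(f,a)$ and $M'(f)$. After reweighting by $2^Y$, both populations have risk function $2p/(1+p)$ and the same covariate distributions, since
$$
\frac{k'(l\mid f,a)M'(f,a,l)}{M(f,a)}=\frac{k(l\mid f,a)M(f,a,l)}{M(f,a)}.
$$
Identification gives $\psi(k',p)=\psi(k,p)$. Thus $\psi(\cdot,p)$ is locally constant on a connected set and hence constant. Continuity extends this to all $p$. Invariance under reweighting by $\theta^Y$ then shows that $\psi$ depends on $p$ only through its odds ratios.

For the last assertion, take any two vectors of risks in $(0,1)$ indexed by exposure sequences. Let $p$ equal the first vector at one value of $L_2$ and the second elsewhere. Varying $k$ makes the risks under static regimes approach either vector, in every stratum of $L_1$. An identified continuous function must therefore take the same value at both. ∎

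## A.4 Proof of Theorem 4

Under Condition 3, we can represent the distribution of $Y$ as that of $Z\xi$. Here $Z$ is Bernoulli with probability $p/\epsilon$ given all covariates and exposures, and $\xi$ is an independent Bernoulli variable with probability $\epsilon$. Regard $Z$ as the outcome and $1-Y$ as the selection indicator. The selection probability is $1-\epsilon Z=\Gamma^{-Z}$, and the selected sample consists of the controls.

The population g-formula for $Z$ is $R/\epsilon$. Among controls, the conditional probability of $Z=1$ is $(1-\epsilon)p/\{\epsilon(1-p)\}$. The sample g-formula for $Z$ is therefore
$$
\frac{1-\epsilon}{\epsilon}\,\mathbb E\!\left[W_0\frac p{1-p}\,\middle|\,Y=0\right]=\frac{1-\epsilon}{\epsilon}\,\frac{\mathbb E[W_0\,p]}{1-p_0}=\frac{c\rho}{\epsilon}.
$$
Theorem 2(a) and $\log\Gamma\le\epsilon/(1-\epsilon)$ prove (a).

For (b), construct $\mathbb Q$ with a first visit that has a constant covariate and a fair binary exposure. After exposure $a$, continue with the construction of Appendix A.2 for $g_a$ and $(\tilde r_a,r_a)$, calling its outcome $Z$. The extra visit adds $1/2$ to $N$.

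Set $\mathbb P\propto\Gamma^Z\mathbb Q$ and $Y=Z\xi$. This population satisfies Condition 3, and its controls have distribution $\mathbb Q$. By the calculation above, $R(g_a)/\epsilon$ and $c\rho(g_a)/\epsilon$ are arbitrarily close to $r_a$ and $\tilde r_a$.

For the second population, mix the same case and control distributions with prevalence $\eta<p_0$. No stratum risk increases, so Condition 3 still holds. As $\eta\to0$, the adherence probabilities converge to those of the controls, and $R(g_a)/\eta\to\rho(g_a)$. ∎

## A.5 Proof of Theorem 5

Let $W_1$ be the weight computed from the adherence probabilities of cases. Then $\mathbb E[W_1\mid Y=1]=1$, because this is the total mass of the g-formula computed among cases.

Each population adherence probability is a weighted average of those for cases and controls. Condition 4 therefore gives $W_1\le W\le W_0$ for $g$ and the reverse inequalities for $g'$. Averaging over cases yields
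$$
\rho(g')\le R(g')/p_0\le1\le R(g)/p_0\le\rho(g),
$$
which proves the bounds. They are approached as the prevalence tends to one or zero, when $W$ tends to $W_1$ or $W_0$.

Under Condition 3, use the outcome $Z$ and the control distribution $\mathbb Q$ of Appendix A.4. For each complete history $x$,
$$
\frac{\mathbb P^g[x]}{\mathbb Q^g[x]}=\frac{\mathbb P[X=x]}{\mathbb Q[X=x]}\cdot\frac{W(x)}{W_0(x)},
$$
and the first factor lies in $[1/\Gamma,\Gamma]$. Thus $\mathbb Q^g\ge\mathbb P^g/\Gamma$, and similarly $\mathbb P^{g'}\ge\mathbb Q^{g'}/\Gamma$. In either case the total variation distance is at most $1-1/\Gamma=\epsilon$. Applying this to the event $Z=1$ gives $|c\rho-R|\le\epsilon^2$. ∎
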